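# Optimal Complexity of Gradient Methods for Generalized Polyak-Łojasiewicz Functions with Outlying Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csiba and Richtárik bound the complexity of gradient descent on strongly Polyak-Łojasiewicz (PL), weakly PL and general nonconvex functions by a product of two factors. One is the largest eigenvalue of a smoothness matrix. The other measures how strongly a small gradient forces a small optimality gap. We determine what replaces the first factor for an optimal method.

Suppose that at every point the $k$-th largest eigenvalue of the Hessian lies in $[-\ell,L_k]$, where $L_k\ge\ell$. The eigenvectors may vary arbitrarily, and no modulus of continuity is assumed for the Hessian. Under a condition $\frac12\|\nabla f\|^2\ge\psi(f-f^*)$, we show that reducing the gap from $\Delta$ to $\epsilon$ takes
$$\Big(\min_{k\ge1}k\sqrt{\ell L_k}\Big)\int_\epsilon^\Delta\frac{ds}{\psi(s)}$$
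oracle calls, up to logarithmic factors and a constant factor in $\epsilon$. This holds for every sequence $(L_k)$ and every nondecreasing $\psi$ with $\psi(s)$ below $\ell s$ by a logarithmic factor. The upper bound is attained by a deterministic first-order method, also in the proximal setting. The lower bound holds for randomized methods, even if they evaluate Hessians.

## 1 Introduction

Guarantees for gradient-type methods usually summarize curvature by its largest value. For many nonconvex models this is a poor summary. Hessians measured in neural network training, for instance, consist of a narrow bulk around zero and a few large positive outliers [21].

Let $f$ be $L$-smooth, let $\xi(x)=f(x)-\min f$, and suppose that $\xi(x^0)\le\Delta$. Under the PL inequality $\frac12\|\nabla f\|^2\ge\mu\xi$, gradient descent reaches $\xi\le\epsilon$ in $O(\frac L\mu\log\frac\Delta\epsilon)$ steps [12, 19]. Csiba and Richtárik [8] introduced weakly PL functions, which satisfy $\frac12\|\nabla f\|^2\ge\rho\xi^2$ on the initial level set. They analyzed both classes, and general nonconvex functions, in one framework. They describe curvature by a matrix $\mathbf M$, but their full-gradient rates use only $\lambda_{\max}(\mathbf M)$, and they leave acceleration open.

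This paper asks how far acceleration and the rest of the spectrum can improve these rates. A convex quadratic with $r$ outlying eigenvalues costs conjugate gradients only an additive $\widetilde O(r)$ steps [1], since the outlying directions need to be found only once. Along a nonconvex descent path they can keep changing. We show that in the worst case they must be found again and again, and we determine the total cost.

### 1.1 Contributions

Let $-\ell\le\lambda_k(\nabla^2f(x))\le L_k$ for all $x$ and $k$. Define the *effective smoothness*
$$\mathcal L:=\min_{k\ge1}\,k\sqrt{\ell L_k}.\tag{1}$$

**(i)** We give a deterministic first-order method whose complexity is that of gradient descent with $L_1$ replaced by $\mathcal L$, up to powers of $\log(L_1/\ell)$. It allows any convex regularizer.

**(ii)** We prove a matching lower bound for every sequence $(L_k)$ and every gradient domination inequality in the nonconvex regime. The minimax complexity therefore factors into a spectral term and a forcing term. This is the main result, and Table 1 shows three of its special cases.

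| method | strongly PL | weakly PL | general nonconvex |
|---|---|---|---|
| gradient descent [8] | $\frac{L_1}{\mu}\log\frac\Delta\epsilon$ | $\frac{L_1}{\rho\epsilon}$ | $\frac{L_1\Delta}{\epsilon}\log\frac\Delta\epsilon$ |
| proximal point with accelerated inner steps, as in [5] | $\frac{\sqrt{\ell L_1}}{\mu}\log\frac\Delta\epsilon$ | $\frac{\sqrt{\ell L_1}}{\rho\epsilon}$ | $\frac{\sqrt{\ell L_1}\,\Delta}{\epsilon}$ |
| **this paper, upper and lower bound** | $\frac{\mathcal L}{\mu}\log\frac\Delta\epsilon$ | $\frac{\mathcal L}{\rho\epsilon}$ | $\frac{\mathcal L\Delta}{\epsilon}$ |

*Table 1: Oracle calls needed for $\xi\le\epsilon$, or for $\frac12\|\nabla f\|^2\le\epsilon$ in the last column. The omitted logarithms and the parameter ranges are given in Sections 4 and 5.*

### 1.2 Outline

Section 2 recalls the baseline and the earlier work. Section 3 gives the setup and the algorithm. Section 4 contains the main theorems and their application to PL functions, and Section 5 treats general nonconvex functions. Proofs are in Appendix A and technical lemmas in Appendix B.

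### 1.3 Notation

Norms are Euclidean or spectral. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, and $[m]=\{1,\dots,m\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\Lambda:=\log(eL_1/\ell)$.

## 2 Gradient Descent

Suppose that $\frac12\|\nabla f\|^2\ge\psi(\xi)$ with $\psi$ positive and nondecreasing. A gradient step with stepsize $1/L_1$ gives $\xi(x^{t+1})\le\xi(x^t)-\psi(\xi(x^t))/L_1$. The integral of $1/\psi$ between two consecutive gaps is thus at least $1/L_1$. Hence at most $1+L_1I(\epsilon)$ steps are needed, where
$$I(\epsilon):=\int_\epsilon^\Delta\frac{ds}{\psi(s)}.\tag{2}$$
We will see that the factor $I$ is essentially unavoidable, while $L_1$ can be lowered to $\mathcal L$.

### 2.1 Brief literature review

**Spectral bounds.** For strongly convex quadratics, Liu et al. [15] obtain complexity $\widetilde O(\min_k\{k+\sqrt{\lambda_k/\mu}\})$, together with lower bounds. Their nonquadratic results depend polynomially on a Lipschitz constant of the Hessian. Kelner et al. [13] treat convex functions that split along a fixed orthogonal decomposition. We make neither assumption.

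**Nonconvex lower bounds.** Carmon et al. [6] show that gradient descent is optimal for finding stationary points. With negative curvature bounded by $\ell$, the factor $\sqrt{\ell L_1}$ is achieved in [5]. Lower bounds of this type for deterministic or linear-span methods come from [7, 24]. Yue, Fang and Lin [23] prove optimality of gradient descent among deterministic methods for PL functions, and Masiha, Kiyavash and Thiran [16] study other Łojasiewicz exponents. Li and Pan [14] treat weakly convex optimization. These bounds do not account for the number of large eigenvalues.

**Techniques.** Our outer loop is the proximal reduction used in [5], and the accelerated loop follows [2, 17]. The innermost loop is a Gaussian-weighted center of gravity method, related to [3, 9, 11]. The hard function builds on four known devices:

- maxima of shifted linear forms and their smoothings [10, 18];
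- chains of hard blocks [7, 14];
- decreasing weights along a chain [23];
- random rotations [6, 22].

The new ingredient is a way of chaining arbitrarily many blocks whose outlying eigenvalues do not accumulate.

## 3 General Setup

We minimize $F=f+g$ over $\mathbb R^n$ and write $\xi(x):=F(x)-\min F$.

### 3.1 Smoothness

**Assumption 1.** We are given $\ell>0$ and a nonincreasing sequence $(L_k)_{k\ge1}$ with all $L_k\ge\ell$. The function $f$ is $C^2$ and
$$-\ell\le\lambda_k(\nabla^2f(x))\le L_k,\qquad x\in\mathbb R^n,\ k\in[n].$$
The function $g$ is proper, closed and convex, $F$ has a minimizer, and $\xi(x^0)\le\Delta$.

An $\mathbf M$-smooth $C^2$ function with $\nabla^2f\succeq-\ell\mathbf I$ satisfies the spectral bounds with $L_k=\max\{\ell,\lambda_k(\mathbf M)\}$. Assumption 1 is weaker, since the large eigendirections may depend on $x$. Note that $\ell\le\mathcal L\le\sqrt{\ell L_1}$.

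**Example.** If $L_1=\dots=L_r=L$ and $L_{r+1}=\ell$, then $\mathcal L=\min\{\sqrt{\ell L},(r+1)\ell\}$. If $L_k=\max\{\ell,Lk^{-a}\}$, then $\mathcal L=\sqrt{\ell L}$ for $a\le2$, and $\mathcal L\asymp\ell(L/\ell)^{1/a}$ for $a>2$.

### 3.2 Forcing profile

We measure stationarity by $\mathcal G(x):=\frac12\operatorname{dist}(0,\nabla f(x)+\partial g(x))^2$.

**Definition 2.** A *forcing profile* is a nondecreasing function $\psi:(0,\Delta]\to(0,\infty)$ with $\psi(s)\le\ell s$. We call $F$ *$\psi$-forced* if $\mathcal G(x)\ge\psi(\xi(x))$ whenever $0<\xi(x)\le\Delta$. We put $\mathcal Q(\epsilon):=\mathcal L\,I(\epsilon)$.

The bound $\psi(s)\le\ell s$ can always be arranged by replacing $\psi(s)$ with $\min\{\psi(s),\ell s\}$.

The classes in [8] are defined through the quantity
$$-L\min_u\big\{\langle\nabla f(x),u\rangle+\tfrac L2\|u\|^2+g(x+u)-g(x)\big\}.$$
By the subgradient inequality it is at most $\mathcal G(x)$, with equality when $g=0$. For convex $g$, our upper bounds therefore apply to those classes.

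### 3.3 Oracle

A method knows $n$, $g$, $x^0$ and all parameters. It chooses query points adaptively, possibly at random, and then outputs a point. In upper bounds, a call returns $f(x)$ and $\nabla f(x)$. In lower bounds, it may return any information determined by $f$ on arbitrarily small neighborhoods of $x$, including the Hessian. We call this a *local oracle*.

Only calls are counted. Between calls our method evaluates log-concave integrals, and we make no claim about its arithmetic cost.

### 3.4 Algorithm

The function $\Phi_x:=F+\ell\|\cdot-x\|^2$ is $\ell$-strongly convex.

**Proposition 3.** Under Assumption 1 there is a deterministic procedure $\mathrm{Halve}(x,y)$ with the following property. For $x\in\mathbb R^n$ and $y\in\operatorname{dom}g$, it makes at most $C\Lambda^2\mathcal L/\ell$ calls and returns $y'$ with
$$\Phi_x(y')-\min\Phi_x\le\tfrac12\big(\Phi_x(y)-\min\Phi_x\big).$$

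*Proof.* See Section B.1. ∎

> **Algorithm 1.** For $t=0,1,\dots$, set $x^{t+1}=\mathrm{Halve}(x^t,x^t)$.

### 3.5 Generic descent lemma

**Lemma 4.** Invoke Assumption 1. Let $x\in\operatorname{dom}g$, $x^+=\mathrm{Halve}(x,x)$ and $d(x):=F(x)-\min\Phi_x$. Then $F(x^+)\le F(x)-d(x)/2$. If $F$ is $\psi$-forced and $0<\xi(x)\le\Delta$, then
$$d(x)\ge\frac{\psi(\xi(x)/2)}{4\ell}.$$

*Proof.* See Section A.1. ∎

## 4 Generalized Polyak-Łojasiewicz Functions

### 4.1 Convergence

**Theorem 5.** Invoke Assumption 1, let $F$ be $\psi$-forced, and let $0<\epsilon\le\Delta$. Algorithm 1 reaches $\xi\le\epsilon$ within $C\Lambda^2\mathcal Q(\epsilon/2)$ calls.

*Proof.* See Section A.2. ∎

### 4.2 Optimality

**Theorem 6.** Fix $\ell$, $(L_k)$, $\Delta$, a forcing profile $\psi$ and $0<\epsilon\le\Delta/36$. Suppose that
$$\psi(s)\le\frac{c\,\ell s}{\log\mathcal Q(\epsilon)},\qquad0<s\le\Delta.\tag{3}$$
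Let $n$ be sufficiently large in terms of these data. Consider any randomized method that makes fewer than
$$\frac{c\,\mathcal Q(18\epsilon)}{\log\mathcal Q(\epsilon)}$$
calls to a local oracle. There is a $\psi$-forced instance satisfying Assumption 1, with $g=0$, on which the output has $\xi>\epsilon$ with probability at least $3/4$. The instance also satisfies $\mathcal G(x)\ge\frac{\psi(\Delta)}{\Delta}\xi(x)$ whenever $\xi(x)>\Delta$.

*Proof.* See Section A.3. ∎

Condition (3) is what we mean by the nonconvex regime. It says that the permitted negative curvature exceeds the PL constant $\psi(s)/s$ by a logarithmic factor. The theorem rests on the following family of functions.

**Proposition 7.** There are absolute constants $K,C_0\ge1$ with the following property. Let $m,N,q$ be positive integers with $2^q\ge4mN$. Let $w_1\ge\dots\ge w_m>0$ and $S_j:=w_j+\dots+w_m$. For all sufficiently large $n$ there is a random $C^2$ function $f$ on $\mathbb R^n$, with $\min f=0$ and $f(0)\le K^2S_1$, such that:

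(a) For all $x$ and $k$, we have $-C_0\le\lambda_k(\nabla^2f(x))\le C_0\,q\max\{1,N^2/k^2\}$.

(b) At every $x$, either $\|\nabla f(x)\|^2\ge f(x)$, or some $j\in[m]$ satisfies $f(x)\le2K^2S_j$ and $\|\nabla f(x)\|^2\ge w_j$.

(c) For $J\in[m]$, any method making fewer than $JN$ calls to a local oracle outputs a point with $f\ge K^2S_J/4$, with probability at least $3/4$.

*Proof.* See Section B.2. ∎

The function has $m$ stages, and each costs $N$ calls. Adding $m$ hard functions would multiply the number of outliers by $m$. We instead place all stages inside one smoothed maximum, where they share a total weight of at most one. As a result, (a) depends on $m$ only through $q\approx\log(mN)$.

### 4.3 Applications of Theorems 5 and 6

Throughout, $\epsilon\le\Delta/36$. In each case the minimax complexity lies between $cQ/\log Q$ and $C\Lambda^2Q$.

**Strongly PL functions.** Take $\psi(s)=\mu s$ and $Q=\frac{\mathcal L}{\mu}\log\frac\Delta\epsilon$. The upper bound holds for $\mu\le\ell$, and the lower bound if also $\mu\le c\ell/\log Q$. By the last sentence of Theorem 6, the hard instance is PL on all of $\mathbb R^n$.

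**Weakly PL functions.** Take $\psi(s)=\rho s^2$, which is the general definition in [8, Section 6], and $Q=\frac{\mathcal L}{\rho\epsilon}$. The upper bound holds for $\rho\Delta\le\ell$, and the lower bound if also $\rho\Delta\le c\ell/\log Q$.

**A bulk with $r$ outliers.** Suppose that all but $r$ eigenvalues lie in $[-\ell,\ell]$, and the others may reach $L\ge(r+1)^2\ell$. Then $\mathcal L=(r+1)\ell$. The size of the outliers matters only logarithmically, but their number multiplies the complexity.

**Power-law spectra.** If $L_k=\max\{\ell,Lk^{-a}\}$ with $a\le2$, no method improves on the second row of Table 1 by more than logarithmic factors. For $a>2$, Algorithm 1 improves on it polynomially in $L/\ell$.

## 5 General Nonconvex Functions

Without a forcing profile, the goal is a point with $\mathcal G\le\epsilon$.

**Theorem 8.** Let $0<\epsilon\le\ell\Delta$ and $Q=\mathcal L\Delta/\epsilon$.

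(i) Under Assumption 1, a deterministic first-order method finds a point with $\mathcal G\le\epsilon$ within $C\Lambda^3Q$ calls.

(ii) Suppose that $\epsilon\log(eQ)\le c\ell\Delta$ and $n$ is sufficiently large. Any randomized method that succeeds with probability at least $1/2$ on all such instances with $g=0$ needs $cQ/\log(eQ)$ calls to a local oracle.

*Proof.* See Section A.4. ∎

It is essential that the outliers are positive. Zhou, Liu and Suzuki [25] show that, with only a Lipschitz gradient, gradient descent is optimal for finding stationary points already in dimension seven. So seven outliers of unrestricted sign bring back the factor $L_1$.

## A Proofs

### A.1 Proof of Lemma 4

Write $d=d(x)$. Proposition 3 gives $F(x^+)\le\Phi_x(x^+)\le F(x)-d/2$.

Let $p$ minimize $\Phi_x$. Strong convexity gives $\|p-x\|^2\le2d/\ell$, and optimality gives $2\ell(x-p)\in\nabla f(p)+\partial g(p)$. Hence
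$$\xi(p)\le\xi(x)=\xi(p)+\ell\|p-x\|^2+d\le\xi(p)+3d,\qquad\mathcal G(p)\le4\ell d.$$
If $\xi(p)\ge\xi(x)/2$, then $4\ell d\ge\psi(\xi(x)/2)$. Otherwise $d\ge\xi(x)/6\ge\psi(\xi(x)/2)/(4\ell)$, because $\psi(s)\le\ell s$. ∎

### A.2 Proof of Theorem 5

Put $\xi_t=\xi(x^t)$ and suppose that $\xi_T>\epsilon$. For $t<T$, Lemma 4 and monotonicity of $\psi$ give
$$\int_{\xi_{t+1}}^{\xi_t}\frac{ds}{\psi(s/2)}\ge\frac1{8\ell}.$$
Summing gives $T<16\ell I(\epsilon/2)$. So $\lceil16\ell I(\epsilon/2)\rceil$ iterations suffice. Since $\ell I(\epsilon/2)\ge\log2$, the bound on calls follows from Proposition 3. ∎

### A.3 Proof of Theorem 6

Since $\psi(s)\le\ell s$, we have $\mathcal Q(\epsilon)\ge\ell I(\epsilon)\ge\log36>3$. Set
$$N=\lfloor\mathcal L/\ell\rfloor,\qquad q=\lceil\log_2(8\mathcal Q(\epsilon))\rceil,\qquad\alpha=\frac{\ell}{C_0q}.$$
Then $q\le C\log\mathcal Q(\epsilon)$. For small enough $c$, condition (3) gives $\psi(s)\le\alpha s/(8K^2)$.

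**Weights.** Define
$$s_1=\Delta,\qquad w_j=2\psi(s_j)/\alpha,\qquad s_{j+1}=s_j-2K^2w_j.$$
Then $s_j/2\le s_{j+1}<s_j$, and the weights are nonincreasing. Let $m$ be the first index with $s_{m+1}\le\epsilon$. For $j<m$, the interval $[s_{j+1},s_j]$ contributes at least $4K^2/\alpha\ge1/\ell$ to $I(\epsilon)$. Thus $m\le1+\ell I(\epsilon)$, and $4mN\le8\mathcal Q(\epsilon)\le2^q$.

Take $f$ from Proposition 7, and set $F(x)=f(\sqrt\alpha\,x)$ and $x^0=0$. We have $2K^2S_j=s_j-s_{m+1}\le s_j$. In particular $\xi(0)\le\Delta$.

**Spectrum.** By (1), $k^2\ell L_k\ge N^2\ell^2$. So (a) gives
$$-\ell\le\lambda_k(\nabla^2F)\le\ell\max\{1,N^2/k^2\}\le L_k.$$

**Forcing.** In the first case of (b), $\mathcal G\ge\alpha\xi/2$. This implies the required inequality both for $\xi\le\Delta$ and for $\xi>\Delta$. In the second case, $\xi\le s_j\le\Delta$ and $\mathcal G\ge\alpha w_j/2=\psi(s_j)\ge\psi(\xi)$.

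**Number of calls.** Let $J\in[m]$ be the last index with $s_J>9\epsilon$. Then $K^2S_J/4=(s_J-s_{m+1})/8>\epsilon$. By (c) and averaging over $f$, a method making fewer than $JN$ calls fails on some fixed instance with probability at least $3/4$.

The intervals $[s_{j+1},s_j]$ with $j\le J$ cover $[9\epsilon,\Delta/2]$, and $2s\ge s_j$ on the $j$-th one. Therefore
$$\tfrac12I(18\epsilon)=\int_{9\epsilon}^{\Delta/2}\frac{ds}{\psi(2s)}\le\frac{4K^2J}{\alpha}.$$
Since $N\ge\mathcal L/(2\ell)$, we get $JN\ge c\,\mathcal Q(18\epsilon)/q$. ∎

### A.4 Proof of Theorem 8

(i) Run Algorithm 1 until a step from some iterate $x$ decreases $F$ by at most $\epsilon/(96\ell)$. This takes at most $1+96\ell\Delta/\epsilon$ steps, and Lemma 4 gives $d:=d(x)\le\epsilon/(48\ell)$.

Starting from $x$, apply $\mathrm{Halve}(x,\cdot)$ a total of $\lceil\log_2(L_1/\ell)\rceil$ times. The result $y$ satisfies $\Phi_x(y)-\min\Phi_x\le\ell d/L_1$.

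Now take one proximal gradient step on $\Phi_x$, with smooth part $f+\frac\ell2\|\cdot-x\|^2$ and stepsize $1/(2L_1)$. The new point satisfies $\Phi_x(y^+)\le\Phi_x(y)-L_1\|y^+-y\|^2$, and $\partial\Phi_x(y^+)$ contains a vector of norm at most $4L_1\|y^+-y\|$. The squared norm of this vector is thus at most $16\ell d$.

Both $x$ and $y^+$ lie within $\sqrt{2d/\ell}$ of the minimizer of $\Phi_x$. Hence
$$\mathcal G(y^+)\le16\ell d+4\ell^2\|y^+-x\|^2\le48\ell d\le\epsilon.$$
Proposition 3 bounds the number of calls.

(ii) Apply Theorem 6 with $\psi(s)=36\epsilon s/\Delta$ and target gap $\Delta/36$. The instance satisfies $\mathcal G\ge36\epsilon\,\xi/\Delta$ everywhere. So $\xi>\Delta/36$ implies $\mathcal G>\epsilon$. ∎

## B Technical Lemmas

### B.1 The halving procedure

We use two classical facts.

- Marginals of log-concave functions are log-concave [20].
- A density proportional to $e^{-H}$, with $H$ $\gamma$-strongly convex, has covariance at most $\gamma^{-1}\mathbf I$ [4].

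Let $\bar x$ be the first argument of Halve. Write $\Phi:=\Phi_{\bar x}=\tilde f+\tilde g$, where $\tilde f$ and $\tilde g$ are obtained by adding $\frac\ell2\|\cdot-\bar x\|^2$ to $f$ and $g$. Then $\tilde f$ is convex and $\lambda_j(\nabla^2\tilde f)\le2L_j$.

Let $k$ attain the minimum in (1), and set $\beta=32L_k$ and $D=\lceil16k\Lambda\rceil$. Then
$$\sum_{j\le D}\log(1+2L_j/\beta)\le k\Lambda+D/16\le D/8.\tag{4}$$

Fix $x\in\mathbb R^n$ and $\tau>0$, and put $\omega(u)=\frac\beta2\|u-x\|^2$. For an affine function $a$, let $V(a):=\min(a+\tilde g+\omega)$. A *model* $\varphi$ is a maximum of at most $D+1$ affine minorants of $\tilde f$. With $Y\sim\mathcal N(x,\frac\tau\beta\mathbf I)$ and $\tilde g^*$ the conjugate of $\tilde g$, define
$$A_\varphi(v):=-\tau\log\mathbf E\,e^{-(\varphi(Y)+\langle v,Y\rangle)/\tau},\qquad\mathcal V(\varphi):=\sup_v\{A_\varphi(v)-\tilde g^*(v)\}.$$
For affine $a$, a Gaussian integral gives $A_a(v)=\min(a+\langle v,\cdot\rangle+\omega)$. Hence $\mathcal V(a)=V(a)$ by Fenchel duality.

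**Lemma 9.** For every model $\varphi$ and every $v$,
$$A_\varphi(v)\le\min(\tilde f+\langle v,\cdot\rangle+\omega)+\tau D/8.$$

*Proof.* Let $p$ minimize $H:=\tilde f+\langle v,\cdot\rangle+\omega$. Let $E$ be the span of the differences of the slopes of $\varphi$, and let $r=\dim E\le D$. There is a vector $b$ such that, for all $u\in E$ and $u'\in E^\perp$,
$$(\varphi+\langle v,\cdot\rangle+\omega)(p+u+u')\le H(p+u)+\langle b,u'\rangle+\tfrac\beta2\|u'\|^2.$$
The integral of $\exp(-(\langle b,u'\rangle+\frac\beta2\|u'\|^2)/\tau)$ over $E^\perp$ is at least $(2\pi\tau/\beta)^{(n-r)/2}$.

The function $H_E(u):=H(p+u)$ on $E$ is $\beta$-strongly convex, with minimum $H(p)$. So $u\mapsto z=\nabla H_E(u)/\beta$ is a diffeomorphism of $E$, and the PL inequality gives $H_E(u)\le H(p)+\frac\beta2\|z\|^2$. By eigenvalue interlacing and (4), the Jacobian determinant of this map is at most $e^{D/8}$. Changing variables,
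$$\int_Ee^{-H_E/\tau}\ge e^{-H(p)/\tau-D/8}\,(2\pi\tau/\beta)^{r/2}.$$
Multiply the two bounds and divide by the normalizing constant $(2\pi\tau/\beta)^{n/2}$. ∎

Fix $u_0\in\operatorname{dom}\tilde g$. Bound the minimum in Lemma 9 by the value at $u_0-v/\|v\|$, and use $\tilde g^*(v)\ge\langle v,u_0\rangle-\tilde g(u_0)$. This gives $A_\varphi(v)-\tilde g^*(v)\le\text{const}-\|v\|$. So the supremum defining $\mathcal V(\varphi)$ is attained at some $v$.

Let $\mathbf P$ be the law with density proportional to $e^{-(\varphi+\langle v,\cdot\rangle+\omega)/\tau}$, and let $\bar y$ be its mean. We call $\bar y$ the *center* of the model. Optimality of $v$ gives $\bar y=\nabla A_\varphi(v)\in\partial\tilde g^*(v)$, that is,
$$\tilde g(\bar y)+\tilde g^*(v)=\langle v,\bar y\rangle.\tag{5}$$

**Lemma 10.** Let $\varphi$ be a model with center $\bar y$.

(i) Without oracle calls, one can construct an affine $a'\le\tilde f$ with $V(a')\ge\mathcal V(\varphi)-\tau D/8$.

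(ii) If $\Phi(\bar y)+\omega(\bar y)>\mathcal V(\varphi)+\tau$, then adding the tangent of $\tilde f$ at $\bar y$ to the maximum increases $\mathcal V$ by at least $\tau/4$.

*Proof.* (i) The matrix $-\tau\nabla^2A_\varphi$ is the covariance of the corresponding tilted law. So $\nabla^2A_\varphi\succeq-\beta^{-1}\mathbf I$ everywhere. With Lemma 9, this gives for all $u,v'$
$$\tilde f(u)+\langle v',u\rangle+\omega(u)\ge A_\varphi(v)+\langle\bar y,v'-v\rangle-\frac{\|v'-v\|^2}{2\beta}-\frac{\tau D}8.$$
Choosing $v'=v+\beta(\bar y-u)$ yields
$$\tilde f(u)\ge a'(u):=A_\varphi(v)-\frac{\tau D}8-\langle v,u\rangle+\frac\beta2\|u-\bar y\|^2-\omega(u).$$
The quadratic terms cancel, so $a'$ is affine. Moreover $V(a')\ge A_\varphi(v)-\tau D/8-\tilde g^*(v)$.

(ii) Let $\gamma_u=\mathcal N(u,\frac\tau\beta\mathbf I)$. Then
$$A_\varphi(v)-\mathbf E_{\mathbf P}\varphi-\langle v,\bar y\rangle=\tau\,\mathrm{KL}(\mathbf P\|\gamma_x)=\tau\,\mathrm{KL}(\mathbf P\|\gamma_{\bar y})+\omega(\bar y).$$
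By (5), it follows that $\mathcal V(\varphi)\ge\mathbf E_{\mathbf P}\varphi+\tilde g(\bar y)+\omega(\bar y)$.

Let $Z$ be the new tangent minus $\varphi$. It is concave, and the hypothesis gives $\mathbf E_{\mathbf P}Z=\tilde f(\bar y)-\mathbf E_{\mathbf P}\varphi>\tau$.

The function $S(s)=\mathbf P(Z\ge s)$ is log-concave, being a marginal of a log-concave function. Also $\mathbf P(S(Z)\le u)\le u$ for $u\in[0,1]$. Jensen's inequality gives $\log S(\mathbf E_{\mathbf P}Z)\ge\mathbf E_{\mathbf P}\log S(Z)\ge-1$. Hence $\mathbf P(Z\ge\tau)\ge1/e$, and $A_\varphi(v)$ increases by
$$-\tau\log\mathbf E_{\mathbf P}\,e^{-\max\{Z,0\}/\tau}\ge-\tau\log(1-e^{-1}+e^{-2})>\tau/4.\qquad∎$$

**Lemma 11.** For any $x$, at most $Ck\Lambda^2$ calls suffice to find $y\in\operatorname{dom}g$ and $s\in\mathbb R^n$ with
$$\Phi(u)\ge\Phi(y)+\langle s,u-x\rangle+\frac{\|s\|^2}{2\beta}\qquad\text{for all }u.\tag{6}$$

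*Proof.* We maintain a point $y$ and an affine minorant $a\le\tilde f$, with gap $\Gamma:=\Phi(y)+\omega(y)-V(a)$. We stop when $\Gamma\le\omega(y)$, that is, when $\Phi(y)\le V(a)$.

At that time, let $\hat u$ attain $V(a)$ and put $s=\beta(x-\hat u)\in\partial(a+\tilde g)(\hat u)$. The subgradient inequality gives $\Phi(u)\ge V(a)+\langle s,u-x\rangle+\|s\|^2/(2\beta)$, which proves (6).

*One phase.* Set $\tau=\Gamma/D$ and $\varphi=a$. Repeat the following steps.

1. If $\mathcal V(\varphi)\ge V(a)+\Gamma/4$, replace $a$ by the function from Lemma 10(i) and end the phase.
2. Otherwise query the center $\bar y$. If $\Phi(\bar y)+\omega(\bar y)\le\mathcal V(\varphi)+\tau$, replace $y$ by $\bar y$ and end the phase.
3. Otherwise add the tangent at $\bar y$ to $\varphi$.

By Lemma 10(ii), step 1 applies after at most $D$ additions. So $\varphi$ is always a model, and a phase uses at most $D$ calls. The new gap is at most $7\Gamma/8$ after step 1, and at most $\Gamma/4+\tau\le7\Gamma/8$ after step 2.

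*Number of phases.* Initially let $a$ be the tangent at $x$, and let $y$ attain $V(a)$. Let $p$ minimize $\Phi+\omega$, and put $\kappa=1+2L_1/\beta$. The points $y$ and $p$ are the images of $x-\nabla\tilde f(x)/\beta$ and $x-\nabla\tilde f(p)/\beta$ under the proximal map of $\tilde g/\beta$. This map is nonexpansive, so $\|y-x\|\le\kappa\|p-x\|$. The initial gap is therefore at most $L_1\|y-x\|^2\le\kappa^3\omega(p)$. If $\omega(p)=0$, we stop at once.

As long as we have not stopped, $\omega(y)<\Gamma$. Strong convexity also gives $\frac\beta2\|y-p\|^2\le\Gamma$. Hence $\omega(p)<4\Gamma$, and there are at most $C\log(4\kappa^3)\le C\Lambda$ phases. ∎

*Proof of Proposition 3.* Let $y_0=v_0$ be the second argument of Halve, and let $\gamma_t=2/(t+2)$. Apply Lemma 11 at $x_t=(1-\gamma_t)y_t+\gamma_tv_t$ to obtain $(y_{t+1},s_t)$. Set $v_{t+1}=v_t-s_t/(\beta\gamma_t)$.

Let $p$ minimize $\Phi$ and put $\delta_t=\Phi(y_t)-\Phi(p)$. Using (6) with $u=(1-\gamma_t)y_t+\gamma_tp$ gives
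$$\delta_{t+1}\le(1-\gamma_t)\delta_t+\frac{\beta\gamma_t^2}2\big(\|v_t-p\|^2-\|v_{t+1}-p\|^2\big).$$
Divide by $\gamma_t^2$ and sum, using $\gamma_0=1$ and $(1-\gamma_t)/\gamma_t^2\le1/\gamma_{t-1}^2$. We get
$$\delta_T\le\frac{2\beta\|y_0-p\|^2}{T^2}\le\frac{4\beta\delta_0}{\ell T^2}.$$
So $T=\lceil16\sqrt{L_k/\ell}\rceil$ steps halve the gap. They use at most $Ck\Lambda^2\sqrt{L_k/\ell}=C\Lambda^2\mathcal L/\ell$ calls. ∎

### B.2 The hard function

**A smoothed maximum.** Let $M=4Nq$. Define $h(s)=0$ for $s\le-1$, $h(s)=1$ for $s\ge0$, and
$$h(s)=\frac{(1-s^2)^q}{\sqrt{1+M^2s^2}},\qquad-1\le s\le0.$$
Since $q\ge2$, the function $h$ is $C^1$ and nondecreasing. Let $\zeta(s)=\int_{-\infty}^sh$ and $b=\zeta(0)$. We claim that
$$b\le\frac1{2N},\qquad h'\le q\Big(8Nh^2+5h+\frac1{mN}\Big).\tag{7}$$
For the first bound, $Mb\le\log(3M)\le\log(3q2^q)\le2q$. For the second, on $[-1,0]$ we have
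$$h'(s)=h(s)\frac{M^2|s|}{1+M^2s^2}+\frac{2q|s|(1-s^2)^{q-1}}{\sqrt{1+M^2s^2}}.$$
If $s^2\le1/(2q)$, then $(1-s^2)^q\ge\frac12$, and the first term is at most $2Mh^2$. Otherwise it is at most $h/|s|\le qh$. The second term is at most $4qh$ if $s^2\le\frac12$, and at most $4q2^{-q}\le q/(mN)$ otherwise. This proves (7).

The *links* are the pairs $\nu=(j,i)$ with $j\in[m]$ and $0\le i\le N$, in lexicographic order. We call $j$ the *stage* of the link, put $w_\nu=w_j$, and write $\nu+1$ for the next link. Given inputs $y_\nu$, set $u=0$ after the last link and define backwards
$$u_\nu=u_{\nu+1}+w_\nu\,\zeta\Big(\frac{y_\nu-u_{\nu+1}}{w_\nu}\Big),\qquad U:=u_{1,0}.$$
Each step is convex and nondecreasing in $(y_\nu,u_{\nu+1})$, and
$$\max\{u_{\nu+1},y_\nu\}\le u_\nu\le\max\{u_{\nu+1},y_\nu+w_\nu\}.\tag{8}$$
Moreover, $u_\nu=y_\nu+bw_\nu$ if $y_\nu\ge u_{\nu+1}$, and $u_\nu\le u_{\nu+1}+bw_\nu$ otherwise.

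Let $h_\nu$ and $h'_\nu$ be the values of $h$ and $h'$ at $(y_\nu-u_{\nu+1})/w_\nu$. Let $\pi_\nu=\prod_{\nu'<\nu}(1-h_{\nu'})$. The derivatives $p_\nu:=\partial U/\partial y_\nu=\pi_\nu h_\nu$ are nonnegative and sum to at most one. Also $p_\nu=0$ if $y_\nu\le-w_\nu$. Since $U$ is convex and vanishes when all $y_\nu=-w_\nu$,
$$0\le U\le\sum_\nu p_\nu(y_\nu+w_\nu).\tag{9}$$

**The function.** Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$ and $\chi'\le2$. Put $B=785$ and $K=56B+3$. Define $W$ by $W'(t)=t-K\chi(2t)$ and $W(K)=0$. Integration gives:

- $W(t)=\frac12(t-K)^2$ for $t\ge1$, and $W(t)=W(0)+\frac12t^2$ for $t\le\frac12$;
- $W\ge K^2/4$ on $(-\infty,1]$, and $W\le K^2/2$ on $[0,2]$.

Let $x\in\mathbb R^{mN}$ have coordinates $x_{j,i}$, where $j\in[m]$ and $i\in[N]$. Put
$$z_{j,i}=\frac{x_{j,i}}{\sqrt{w_j}},\qquad t_j=z_{j,N},\qquad e_j=(1-\chi(t_j))\prod_{j'<j}\chi(t_{j'}).$$
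Thus $e_j$ is a smooth indicator that $j$ is the first unfinished stage. Let $\sigma_i=\sqrt N$ for $i<N$ and $\sigma_N=1$. The inputs of $U$ are
$$y_{j,0}=w_j(21e_j-1),\qquad y_{j,i}=w_j\Big(28e_j-4-\frac iN-\sigma_iz_{j,i}\Big),\quad i\in[N].$$
Finally, let
$$f_0(x):=BU+\sum_jw_j\Big(W(t_j)+\frac12\sum_{i<N}z_{j,i}^2\Big),\qquad\hat f(x):=f_0(x)-\tfrac12\|x\|^2.$$
The function $f_0$ is $C^2$ and nonnegative. It vanishes when all $t_j=K$ and the other coordinates are zero. By (8), $f_0(0)\le25Bw_1+K^2S_1/2\le K^2S_1$.

**Lemma 12 (spectrum).** The function $\hat f$ is Lipschitz. At every point $\nabla^2\hat f=H+E$, where $\|E\|\le C$, $H\succeq0$ and $\lambda_k(H)\le Cq\max\{1,N^2/k^2\}$.

*Proof.* Write $e_j=\Pi_{j-1}-\Pi_j$, where $\Pi_j=\prod_{j'\le j}\chi(t_{j'})$. Since $1-\chi$ is nonnegative with bounded second derivative, $(\chi')^2\le C(1-\chi)$.

Consider independent events with probabilities $\chi(t_1),\dots,\chi(t_j)$. Then $\|\nabla_t\Pi_j\|^2$ is at most $C$ times the probability that exactly one event fails. The squared Frobenius norm of the off-diagonal part of $\nabla_t^2\Pi_j$ is at most $C$ times the probability that exactly two fail. The diagonal entries are bounded. So $\nabla_te_j$ and $\nabla_t^2e_j$ have norm at most $C$.

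The function $e_j$ involves only stages with weight at least $w_j$. In the variables $x$ we therefore have
$$\|\nabla y_\nu\|^2\le CNw_\nu,\qquad\|\nabla^2y_\nu\|\le C.$$
Since $W'(t)-t$ is bounded, $\hat f$ is Lipschitz.

The vector $\nabla u_{\nu+1}$ is a nonnegative combination of the later $\nabla y_{\nu'}$, with total weight at most one. So $v_\nu:=(\nabla y_\nu-\nabla u_{\nu+1})/\sqrt{w_\nu}$ satisfies $\|v_\nu\|^2\le CN$. Differentiating the recursion twice gives
$$\nabla^2U=\sum_\nu p_\nu\nabla^2y_\nu+\sum_\nu\pi_\nu h'_\nu\,v_\nu v_\nu^\top.$$
Let $H$ be $B$ times the second sum. The remaining part of $\nabla^2\hat f$ has norm at most $C$. By (7), $H\preceq H_1+H_2$, where
$$H_1=8BqN\sum_\nu\pi_\nu h_\nu^2v_\nu v_\nu^\top,\qquad H_2=Bq\sum_\nu\Big(5p_\nu+\frac1{mN}\Big)v_\nu v_\nu^\top.$$
There are at most $2mN$ links. So $\operatorname{tr}H_2\le CqN$, and $\lambda_k(H_2)\le CqN/k$.

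For $H_1$, note that $\sqrt{\pi_\nu}\,h_\nu\le2(\sqrt{\pi_\nu}-\sqrt{\pi_{\nu+1}})$, and hence $\sum_\nu\sqrt{\pi_\nu}\,h_\nu\le2$. The nuclear norm of a matrix is at most the sum of the norms of its columns. Therefore
$$\operatorname{tr}H_1^{1/2}\le\sqrt{8BqN}\sum_\nu\sqrt{\pi_\nu}\,h_\nu\|v_\nu\|\le CN\sqrt q.$$
This gives $\lambda_k(H_1)\le CqN^2/k^2$. Weyl's inequality $\lambda_k(H)\le\lambda_{\lceil k/2\rceil}(H_1)+\lambda_{\lceil k/2\rceil}(H_2)$ finishes the proof. ∎

**Lemma 13 (forcing).** Given $x$, let $j_*$ be the first index with $t_{j_*}<2$. If there is none, put $j_*=m+1$ and $w_{m+1}=S_{m+1}=0$. Then
$$f_0(x)\le\tfrac12\|\nabla f_0(x)\|^2+K^2S_{j_*},\qquad\|\nabla f_0(x)\|^2\ge w_{j_*}.$$

*Proof.* For $i\in[N]$, let $d_{j,i}=w_j^{-1}\partial f_0/\partial z_{j,i}$ and $r_{j,i}=B\sigma_ip_{j,i}\ge0$. Then $\|\nabla f_0\|^2=\sum_{j,i}w_jd_{j,i}^2$, and
$$d_{j,i}=z_{j,i}-r_{j,i}\quad(i<N),\qquad d_{j,N}=t_j-r_{j,N}-K\chi(2t_j)+E_j.$$
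Here $E_j$ comes from differentiating $e_{j'}$ for $j'\ge j$. Since the weights are nonincreasing and $\sum p_\nu\le1$, we have $|E_j|\le28B\chi'(t_j)$.

So $E_j=0$ unless $1<t_j<2$. In that range $-K\chi(2t_j)+E_j\le-3$, and hence $d_{j,N}\le-1$. In all cases $d_{j,i}\le z_{j,i}-r_{j,i}$. This implies
$$X_{j,i}:=\tfrac12r_{j,i}^2-r_{j,i}z_{j,i}\le-\tfrac12r_{j,i}^2-r_{j,i}d_{j,i}\le\tfrac12d_{j,i}^2.\tag{10}$$

For $i\ge1$,
$$\frac{Bp_{j,i}(y_{j,i}+w_j)}{w_j}\le\frac{28e_jr_{j,i}}{\sigma_i}-r_{j,i}z_{j,i}\le\frac{392e_j^2}{\sigma_i^2}+X_{j,i}.$$
We also have $y_{j,0}+w_j=21e_jw_j$ and $\sum_i\sigma_i^{-2}\le2$. So (9) gives
$$BU\le\sum_jw_j(21Be_j+784e_j^2)+\sum_{j,i}w_jX_{j,i}.\tag{11}$$

*First claim.* For $i<N$ we have $X_{j,i}+\frac12z_{j,i}^2=\frac12d_{j,i}^2$. For $i=N$ there are three cases.

- If $t_j\ge2$, then $e_j=0$ and $r_{j,N}=0$. So $X_{j,N}+W(t_j)=\frac12d_{j,N}^2$.
- If $t_j\le\frac12$, then $X_{j,N}+W(t_j)=\frac12d_{j,N}^2+W(0)$.
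- Otherwise $X_{j,N}+W(t_j)\le\frac12d_{j,N}^2+K^2/2$ by (10).

Every stage $j<j_*$ falls under the first case. Inserting (11) into the definition of $f_0$ gives
$$f_0\le\tfrac12\|\nabla f_0\|^2+(21B+784+K^2/2)S_{j_*}\le\tfrac12\|\nabla f_0\|^2+K^2S_{j_*}.$$

*Second claim.* We may assume $j=j_*\le m$. If $t_j>1$, then $d_{j,N}\le-1$ and we are done. If $t_j\le1$, then $e_j=1$ and all other $e_{j'}$ vanish. By (8), $U\ge y_{j,N}\ge22w_j$. Now (10) and (11) give
$$22Bw_j\le(21B+784)w_j+\tfrac12\|\nabla f_0\|^2.$$
Since $B=785$, the claim follows. ∎

Number the coordinates $1,\dots,mN$ lexicographically. Let $P_s$ set all coordinates after the $s$-th to zero. Put $\eta=1/(4N^{3/2})$ and define the open sets
$$\Omega_s:=\{x:\ |z_{s'}|<\eta\text{ for all }s'\ge s\}.$$

**Lemma 14 (one new coordinate per call).** On $\Omega_s$ we have $\hat f(x)=\hat f(P_sx)$.

*Proof.* Let $s$ correspond to $(j,i)$. On $\Omega_s$ we have $|t_{j'}|<\frac12$ for $j'\ge j$, so $W(t_{j'})-\frac12t_{j'}^2$ is constant. It remains to treat $U$.

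The values $e_1,\dots,e_j$ depend only on $t_1,\dots,t_{j-1}$, and $e_{j'}=0$ for $j'>j$. So every link of a later stage has $y_\nu\le-w_\nu$. By (8), the value passed to link $(j,N)$ is zero.

The inputs before link $(j,i)$ depend only on coordinates before $s$. It thus suffices to show that $u_{j,i}$ or $u_{j,0}$ does not depend on coordinates after $s$. Put $a=28e_j-4$. For $i'\ge i$,
$$\Big|\frac{y_{j,i'}}{w_j}-\Big(a-\frac{i'}N\Big)\Big|<\frac1{4N}.$$
In particular $y_{j,i'}\le aw_j$.

*Case $a\le-1$.* By (8), $u_{j,i}=0$.

*Case $a\ge2$.* Here $y_{j,N}\ge0$. By (7), $y_{j,i'}\ge y_{j,i'+1}+bw_j$ for $i\le i'<N$. Backward induction gives $u_{j,i}=y_{j,i}+bw_j$, which involves no coordinate after $s$.

*Case $-1<a<2$.* By (8), $u_{j,i}\le(a+1)w_j$. Also
$$y_{j,0}=(\tfrac34a+2)w_j\ge(a+\tfrac32)w_j.$$
Fix the earlier inputs, and regard $u_{j,0}$ as a function of $u_{j,i}\in(-\infty,(a+1)w_j]$. Its derivative is $\prod_{0\le i'<i}(1-h_{j,i'})$.

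If some link with $1\le i'<i$ has $y_{j,i'}\ge u_{j,i'+1}$, its factor is zero. Otherwise each of these links raises $u$ by at most $w_j/(2N)$. Then $u_{j,1}\le(a+\frac32)w_j\le y_{j,0}$, and the factor with $i'=0$ is zero. So $u_{j,0}$ is constant on this interval. ∎

*Proof of Proposition 7.* Let $O\in\mathbb R^{n\times mN}$ have uniformly random orthonormal columns $o_1,\dots,o_{mN}$. For $R\ge1$, define
$$f(x)=\tfrac12\|x\|^2+\big(1-\chi(\|x\|/R)\big)\,\hat f(O^\top x).\tag{12}$$
Since $\hat f$ is Lipschitz, there is a number $G$, independent of $n$, $O$ and $R$, with the following properties for $\|x\|\ge R$:

- $|f(x)-\frac12\|x\|^2|\le G\|x\|$ and $\|\nabla f(x)-x\|\le G$;
- the terms of $\nabla^2f(x)$ that involve derivatives of the cutoff have norm at most $G/R$.

Fix $R\ge G$ so large that
$$K^2S_1\le f(x)\le\|\nabla f(x)\|^2\qquad\text{for }\|x\|\ge R.\tag{13}$$
For $\|x\|\le R$ we have $f(x)=f_0(O^\top x)+\frac12\|x_\perp\|^2$, where $x_\perp=x-OO^\top x$. We also take $R$ larger than the norm of the zero of $f_0$ found above. Then $\min f=0$ and $f(0)\le K^2S_1$.

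(a) This follows from Lemma 12, because the cutoff takes values in $[0,1]$.

(b) For $\|x\|\ge R$, use (13). For $\|x\|<R$, we have $\|\nabla f\|^2=\|\nabla f_0\|^2+\|x_\perp\|^2$, so both inequalities of Lemma 13 hold for $f$. If $\|\nabla f\|^2<f$, the first inequality forces $j_*\le m$ and $f\le2K^2S_{j_*}$. The second gives $\|\nabla f\|^2\ge w_{j_*}$.

(c) Treat the output as one more query, so that there are at most $JN$ queries. Consider a simulated run, in which the $s$-th query $x^s$ is answered using (12) with $\hat f\circ P_s$ in place of $\hat f$. In this run, $x^s$ depends only on the random seed and on $o_1,\dots,o_{s-1}$.

Given these, each $o_{s'}$ with $s'\ge s$ is uniform on the unit sphere of a subspace of dimension $n-s+1$. Markov's inequality gives
$$\mathbf{Prob}\big(\|x^s\|\le2R,\ |\langle o_{s'},x^s\rangle|\ge\eta\sqrt{w_m}\big)\le\frac{4R^2}{(n-mN)\,\eta^2w_m}.$$
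For large $n$, a union bound over $s$ and $s'$ shows that the following holds with probability at least $3/4$: every query satisfies $\|x^s\|>2R$ or $O^\top x^s\in\Omega_s$.

In both cases the simulated function equals $f$ near $x^s$, by the cutoff or by Lemma 14. By induction on $s$, the simulated and true runs coincide on this event.

If the output has norm at least $R$, then (13) gives the claim. Otherwise its image under $O^\top$ lies in $\Omega_{JN}$. Then $t_j<1$ for all $j\ge J$, and
$$f\ge\sum_{j\ge J}w_jW(t_j)\ge K^2S_J/4.\qquad∎$$
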